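# On the Computational Limits of Learning with Augmented Class via Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** In learning with augmented class, a learner must recognize an unseen class of proportion $\theta$ from $n_l$ labeled examples of known classes and $n_u$ unlabeled testing instances. Existing analyses of practical methods converge at the rate $1/\sqrt n$ for $n=\min\{n_l,n_u\}$, and they keep the distribution of each known class fixed. We give evidence that both restrictions are forced by computation. Suppose that a forest over a finite dictionary of trees separates the augmented class with margin $\gamma$, and that the density of known classes grows by a factor of at most $1+\rho\le2$ at testing time. Exhaustive search attains detection error $\tilde O(1/(\gamma^2n))$. We give a polynomial-time forest that knows neither $\theta$ nor $\rho$ and attains
$$\min\{\theta,(1-\theta)\rho\}+\tilde O\big(1/(\gamma\sqrt n)\big).$$
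Our main results are matching worst-case lower bounds for the two terms. Under the standard planted clique conjecture, polynomial-time learning to error $\epsilon$ needs nearly $1/(\gamma\epsilon)^2$ labeled examples however many unlabeled instances are available, and vice versa. This holds for $\rho=0$, any fixed and known $\theta\le1/2$, and $\gamma$ any fixed positive power of $\epsilon$. Without any conjecture, the first term is exactly the smallest error attainable by statistical query learners of polynomial complexity.

## 1 Introduction

A deployed classifier often meets a class that was absent from its training data. Learning with augmented class [Da et al., 2014] asks it to recognize this class with the help of unlabeled testing data. The basic question of the area is how well such data can replace labels of the new class.

Several approaches come with guarantees. Zhang et al. [2020] and Shu et al. [2023] minimized unbiased risk estimators. Xu et al. [2025] introduced the augmented Gini impurity for growing forests, and proved its convergence on a fixed node. These analyses share the rate $1/\sqrt{\min\{n_l,n_u\}}$. They also rely on the class shift assumption, which allows the known classes to be subtracted exactly from the unlabeled data.

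Neither feature is statistically necessary for separable classes. Exhaustive search attains the rate $1/\min\{n_l,n_u\}$ up to logarithms, and tolerates a bounded change of the known classes [Liu et al., 2002; Mansouri and Ben-David, 2025]. With labels of the augmented class, boosting attains this fast rate in polynomial time. One may therefore hope that a better splitting criterion, or the pseudo-labeling step of Xu et al. [2025], would do the same without those labels.

We study this question when a forest separates the augmented class with margin $\gamma$, and obtain the following results.

- We give a polynomial-time forest with detection error $\min\{\theta,(1-\theta)\rho\}+\tilde O(1/(\gamma\sqrt n))$, where $\rho\le 1$ bounds the drift of known classes. It needs no estimate of $\theta$ or $\rho$.
- Under the planted clique conjecture, the exponents in the second term are optimal for each of the two sample sizes separately. The bound applies to all polynomial-time learners, for known $\theta\le1/2$ and polynomially related margin and error. The quadratic cost in the error persists when the augmented class is a single leaf.
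- For statistical query learners of polynomial complexity, the first term is optimal, including its constant. The hard problems have constant margin, so logarithmically many samples would solve them statistically.

Section 2 fixes the setting. Section 3 presents our approach, Section 4 states the lower bounds and discusses related works, and Section 5 concludes. All proofs are in Appendix A.

## 2 Preliminaries

Let $\mathcal X$ be the instance space. The classes $1,\dots,\kappa$ are known, and class $\kappa+1$ is augmented. The labeled data $S_l$ consist of $n_l$ i.i.d. examples from a distribution $\mathcal D_{\rm kc}$ on $\mathcal X\times[\kappa]$. Independently, the unlabeled data $S_u$ consist of $n_u$ i.i.d. instances from the testing distribution $\mathcal D$. We write $n=\min\{n_l,n_u\}\ge2$.

**Assumption 1 (class shift with drift $\rho$).** For some $\theta\in(0,1)$ and $\rho\in[0,1]$,
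$$\mathcal D=(1-\theta)\mathcal D'_{\rm kc}+\theta\mathcal D_{\rm ac},\qquad \mathcal D'_{\rm kc}\le(1+\rho)\mathcal D_{\rm kc},$$
where $\mathcal D'_{\rm kc}$ and $\mathcal D_{\rm ac}$ are distributions over the known classes and the augmented class.

The case $\rho=0$ is the usual class shift assumption. Let $P,P',A,U$ be the marginals on $\mathcal X$ of $\mathcal D_{\rm kc},\mathcal D'_{\rm kc},\mathcal D_{\rm ac},\mathcal D$. A learner outputs a region $B\subseteq\mathcal X$ on which it predicts the augmented class. Its *detection error* is
$$\operatorname{err}(B)=\theta A(B^c)+(1-\theta)P'(B).$$
Outside $B$ one may use any supervised classifier of the known classes. If that classifier has error $e$ on $\mathcal D_{\rm kc}$, the total error lies between $\operatorname{err}(B)$ and $\operatorname{err}(B)+2e$. We therefore study detection error only.

Let $\mathcal H$ be a dictionary of $p\ge2$ base trees $h:\mathcal X\to[-1,1]$. A *forest* is a convex combination of these trees.

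**Assumption 2 (margin $\gamma$).** Some forest $f^*$ satisfies $f^*\ge\gamma$ almost surely under $A$, and $f^*\le-\gamma$ almost surely under $P$, where $\gamma\in(0,1]$.

Our lower bounds take $\kappa=1$, $\mathcal X=\{\pm1\}^d$ and the dictionary of *stumps* $\{\pm1,\pm x_1,\dots,\pm x_d\}$. A *leaf of depth $k$* is a conjunction of $k$ literals. Stumps separate it from its complement with margin $1/(2k-1)$.

We write $\mathbb I[\cdot]$ for the indicator function, and $\tilde O$ hides logarithmic factors.

## 3 Our Reweighted Forest Approach

### 3.1 Reweighted Augmented Gain

Suppose that a node contains $n_{\mathcal C,l}$ labeled and $n_{\mathcal C,u}$ unlabeled instances. The augmented Gini impurity of Xu et al. [2025] estimates its augmented mass from the difference $n_{\mathcal C,u}/n_u-(1-\theta)n_{\mathcal C,l}/n_l$. We use a similar difference with two changes. A free parameter $b$ replaces $1-\theta$, and instances that the current forest confidently regards as known receive little weight.

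**Definition 1.** For a forest $f$, let
$$B_f=\{x:f(x)\ge0\},\qquad w_f(x)=\frac{\gamma\,\mathbb I[f(x)<0]}{\gamma+|f(x)|}.$$
Given $b\in[0,2]$, a labeled instance $x^l$ and an unlabeled instance $x^u$, the *gain* of a tree or forest $h$ is
$$\psi(h)=w_f(x^u)h(x^u)-\big(b\,w_f(x^l)+4\,\mathbb I[x^l\in B_f]\big)h(x^l).$$

The gain is linear in $h$ and lies in $[-5,5]$. Put $J(B)=\theta A(B^c)+4P(B)$.

**Lemma 1.** Under Assumptions 1 and 2, if $b\ge(1-\theta)(1+\rho)$, then for every forest $f$,
$$\mathbb E_{x^l\sim P,\,x^u\sim U}\big[\psi(f^*)-\psi(f)\big]\ge\gamma\big(J(B_f)-(b-1+\theta)\big).$$

Thus $f^*$ has a larger expected gain than $f$ whenever $J(B_f)$ exceeds $b-1+\theta$, which is the mass subtracted in excess.

### 3.2 Construction of the Forest

**Algorithm 1.** The input is $S_l,S_u,\mathcal H$ and $\gamma$. Let $T=\lfloor n/2\rfloor$.

*Step I: Generation of candidates.* For each $b\in\{1/T,2/T,\dots,2\}$, start from uniform weights on $\mathcal H$ and repeat the following for $t=1,\dots,T$.

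1. Let $f_t$ be the forest with the current weights, and store $B_{f_t}$.
2. Compute the gain $\psi_t$ from $f_t$, $b$ and the pair $(x^l_t,x^u_t)$.
3. Multiply the weight of each $h$ by $\exp\big(\psi_t(h)\sqrt{8\ln p/T}/10\big)$, and normalize.

*Step II: Selection.* Among the empty region and the stored regions, return a maximizer of
$$\sum_{t=T+1}^{2T}\big(\mathbb I[x^u_t\in B]-4\,\mathbb I[x^l_t\in B]\big).$$

Define the *drift floor* $\Phi(\theta,\rho)=\min\{\theta,(1-\theta)\rho\}$.

**Theorem 1.** Algorithm 1 uses $\mathrm{poly}(n,p)$ arithmetic operations and tree evaluations. Under Assumptions 1 and 2, for $\delta\in(0,1)$, its output satisfies with probability at least $1-\delta$
$$\operatorname{err}(\hat B)\le\Phi(\theta,\rho)+O\left(\frac1\gamma\sqrt{\frac{\ln(pn/\delta)}{n}}\right).$$

For $\rho=0$, this is a guarantee for the learned forest at the rate that Xu et al. [2025] proved for one node.

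Both terms improve when computation is free. We record this benchmark, which combines the learning rule of Liu et al. [2002] with the sampling argument of Schapire et al. [1998].

**Proposition 1.** Under Assumptions 1 and 2, an exhaustive search that knows neither $\theta$ nor $\rho$ attains, with probability at least $1-\delta$,
$$\operatorname{err}(\hat B)=O\left(\frac{\ln p\,\ln(n/\delta)}{\gamma^2n}\right).$$

Given $n$ labeled examples from $\mathcal D$, AdaBoost attains this rate, up to logarithms, in polynomial time [Freund and Schapire, 1997]. The barriers below therefore arise only when the labels are missing and computation is limited at the same time.

## 4 Computational Lower Bounds

### 4.1 Optimality in Both Sample Sizes

We use the standard planted clique conjecture [Jerrum, 1992; Berthet and Rigollet, 2013]. The *null* graph is $G(N,1/2)$. The *planted* graph is obtained from it by turning $K$ uniformly chosen vertices into a clique.

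**Conjecture 1.** Fix $\eta\in(0,1/2)$ and let $K=\lceil N^{1/2-\eta}\rceil$. No randomized polynomial-time test between the two graphs has error probabilities that sum to at most $1/2$ for all large $N$.

In the next theorem, the learner may be randomized, is told $d,\gamma,\epsilon,\theta$, and may output any circuit. It *succeeds* on a family of problems if, for all small $\epsilon$ and every problem in the family, it attains $\operatorname{err}\le\epsilon$ with probability at least $2/3$.

**Theorem 2.** Assume Conjecture 1. Fix $\theta\in(0,1/2]$, $a>0$ and $\zeta\in(0,1)$, and let $\gamma=\epsilon^a$. Consider the problems with $\rho=0$ and margin $\gamma$ over stumps in dimension $d\le(\gamma\epsilon)^{-24}$. No learner running in time $\mathrm{poly}(1/\epsilon)$ succeeds with either of the following budgets:

- **(L)** at most $(\gamma\epsilon)^{-2+\zeta}$ labeled examples, and any number of unlabeled instances;
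- **(U)** at most $(\gamma\epsilon)^{-2+\zeta}$ unlabeled instances, and any number of labeled examples.

Both statements also hold with the budget $\epsilon^{-2+\zeta}$ for the problems with $\rho=0$ and $d\le\epsilon^{-2}$ in which one leaf of depth at most $5\ln^2(1/\epsilon)$ has $A$-mass one and $P$-mass zero.

By Theorem 1, $\tilde O(1/(\gamma\epsilon)^2)$ samples of each kind suffice for the first family, so both exponents are tight. Theorem 2 covers every polynomial-time use of splitting criteria, pseudo-labels or neural forests.

The main difficulty is (L). A planted clique naturally supplies a sample with an unusual subpopulation *added*. Here we need a labeled sample with a subpopulation *removed*, while the unlabeled distribution must be available without limit.

We take pairs of vertices as instances. Random pairs are unlabeled and non-edges are labeled, so the labeled data omit exactly the pairs inside the clique. The features of a pair come from its adjacencies to a separate part of the same graph. The omitted set then becomes a shallow leaf, although the clique is large. Finally, we bundle many instances into one, which gives the dependence on $\gamma$.

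### 4.2 Optimality of the Drift Floor

A *statistical query* (SQ) learner [Kearns, 1998; Denis, 1998] accesses the data only through averages. It adaptively chooses functions $\chi:\mathcal X\to[-1,1]$ and asks for $\mathbb E_P\chi$ or $\mathbb E_U\chi$. It receives an arbitrary value within a tolerance $\tau$ of the truth. Its computation is otherwise unrestricted. Node frequencies and averages of bounded gradients are examples of such queries.

**Theorem 3.** Fix $\theta\in(0,1)$ and $\rho\in(0,1]$.

1. For every $\epsilon>\Phi(\theta,\rho)$, an SQ learner attains error $\epsilon$ under Assumptions 1 and 2. Its number of queries and inverse tolerance are polynomial in $p$, $1/\gamma$ and $1/(\epsilon-\Phi(\theta,\rho))$.
2. For every $0<\epsilon<\Phi(\theta,\rho)$ and $C\ge1$, there is a constant $\gamma>0$ such that the following holds for infinitely many $d$. For every randomized SQ learner with $d^C$ queries of tolerance $d^{-C}$, there are a problem with parameters $\theta,\rho,\gamma$ over stumps and a valid oracle for which its error exceeds $\epsilon$ with probability $1-o(1)$. The learner may know $\theta$, $\rho$ and $\gamma$.

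In particular, no SQ learner of complexity $\mathrm{poly}(d,1/\gamma)$ goes below $\Phi(\theta,\rho)$. Yet $O(\ln d\,\ln\ln d)$ samples solve the hard problems by Proposition 1. If $\theta\le\rho/(1+\rho)$, such learners cannot improve by any constant on ignoring the augmented class.

The hard problems also satisfy $P'\ge(1-\rho)P$, so a two-sided bound on the drift would not help.

### 4.3 Related Works

Detecting an augmented class is a form of positive-unlabeled learning. Mansouri and Ben-David [2025] gave statistical upper and lower bounds for that problem. Lee et al. [2025] and Diakonikolas et al. [2026] studied computation with imperfect unlabeled data under distributional assumptions.

The closest computational result to Theorem 2 is by Diakonikolas et al. [2023]. For Euclidean margin halfspaces with random label noise, they gave a sample lower bound of about $1/(\gamma^{1/2}\epsilon^2)$ for SQ and low-degree algorithms, against an upper bound $\tilde O(1/(\gamma\epsilon)^2)$. Our margin is the one used in boosting, so the problems differ. Our bound is tight in both exponents, applies to all polynomial-time learners under Conjecture 1, and leaves one of the two samples unlimited.

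Planted clique reductions in statistics go back to Berthet and Rigollet [2013]. The base problem for (U) is the planted biclique distribution of Feldman et al. [2017]. Conversions of edges to Poisson counts appear in Brennan et al. [2018], and Valiant [2015] used tensor powers to separate large correlations from small ones. To our knowledge, the reduction for (L) and the bundling argument for the margin are new.

Drift resembles Massart noise. Our weights $w_f$ adapt the inverse-margin reweighting of Chen et al. [2020], Chandrasekaran et al. [2024] and Diakonikolas and Zarifis [2024] to two samples. Theorem 3 follows the plan of the SQ lower bounds for Massart halfspaces by Diakonikolas and Kane [2022] and Nasser and Tiegel [2022], which match moments and then lift to monomial features. We use a different construction to obtain a constant margin and the exact two-sample floor.

## 5 Conclusion

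For an augmented class that a forest separates with a margin, unlabeled data support the supervised rate statistically, even under bounded drift. Efficient learners pay twice. Under the planted clique conjecture, each sample must grow quadratically in $1/\epsilon$. In the SQ model, drift causes an error floor of exactly $\min\{\theta,(1-\theta)\rho\}$. One simple forest meets both limits. The lower bounds are worst-case and use different problems. It remains open to derive the drift floor for all polynomial-time learners from a standard conjecture.

## A Detailed Theoretical Proofs

### A.1 Proof of Lemma 1

The measure $\Delta=bP-(1-\theta)P'$ is nonnegative and has mass $b-1+\theta$. Since $\Delta\le bP$, we have $f^*\le-\gamma$ almost everywhere under $\Delta$. From $U-bP=\theta A-\Delta$,
$$\mathbb E[\psi(f^*)-\psi(f)]=\theta\!\int w_f(f^*-f)\,dA+\int w_f(f-f^*)\,d\Delta+4\!\int_{B_f}(f-f^*)\,dP.$$
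The first integrand is at least $w_f(\gamma-f)=\gamma\,\mathbb I[f<0]$. The second is at least $w_f(f+\gamma)\ge-\gamma$. The third is at least $\gamma$ on $B_f$. Adding the three bounds proves the lemma. ∎

### A.2 Proof of Theorem 1

The running time is immediate. Consider the run with the smallest grid value $b\ge(1-\theta)(1+\rho)$. It satisfies $b-1+\theta\le(1-\theta)\rho+1/T$.

For gains in an interval of length $10$, exponential weights with our step size have regret at most $10\sqrt{T\ln p/2}$ [Cesa-Bianchi and Lugosi, 2006, Theorem 2.2]. Hence the variables $Z_t=\psi_t(f^*)-\psi_t(f_t)\in[-10,10]$ satisfy $\sum_tZ_t\le10\sqrt{T\ln p/2}$.

The forest $f_t$ depends only on earlier pairs, so Lemma 1 bounds the conditional mean of $Z_t$ from below. By the Azuma–Hoeffding inequality, with probability at least $1-\delta/2$,
$$\min_tJ(B_{f_t})\le(1-\theta)\rho+\frac1T+\frac{10\sqrt{\ln p}+20\sqrt{\ln(2/\delta)}}{\gamma\sqrt{2T}}.\tag{1}$$
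We also have $J(\emptyset)=\theta$.

Let $s(B)=U(B)-4P(B)$. Then
$$\theta-s(B)=\theta A(B^c)+4P(B)-(1-\theta)P'(B).$$
Since $0\le(1-\theta)P'\le2P$, this gives
$$\operatorname{err}(B)\le\theta-s(B)\le J(B).\tag{2}$$

Step II uses fresh data. By Hoeffding's inequality, with probability at least $1-\delta/2$, it estimates $s$ within $e=5\sqrt{\ln(8T^2/\delta)/(2T)}$ on all $2T^2$ stored regions. It is exact on the empty region. By (2), $\operatorname{err}(\hat B)\le J(B)+2e$ for every candidate $B$. Combining this with (1) and $J(\emptyset)=\theta$ completes the proof. ∎

### A.3 Proof of Proposition 1

Use $n$ instances from each sample. Let $m=\lceil2\gamma^{-2}\ln(8n/\delta)\rceil$, and let $\mathcal G$ consist of the regions $\{\sum_{i=1}^m h_i\ge0\}$ with $h_i\in\mathcal H$. Among the regions of $\mathcal G$ that contain no labeled instance, the learner returns one with the most unlabeled instances.

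Draw the $h_i$ independently from the weights of $f^*$. By Hoeffding's inequality, a point with margin $\gamma$ is misplaced with probability at most $e^{-m\gamma^2/2}$. Hence some $B^*\in\mathcal G$ has $P(B^*)+A((B^*)^c)\le\delta/(4n)$. With probability at least $1-\delta/4$, it contains no labeled instance and all augmented instances of the unlabeled sample.

For $B\in\mathcal G$, let $X_B$ count the unlabeled instances of known classes inside $B$. Let $Y_B$ count the augmented instances outside $B$. A binomial variable $X$ with mean $\mu$ satisfies $\mathbb Ee^{X}\le e^{2\mu}$ and $\mathbb Ee^{-X}\le e^{-\mu/2}$. Put $\Lambda=\ln(4p^m/\delta)$. By Markov's inequality and a union bound, each of the following holds for all $B\in\mathcal G$ with probability at least $1-\delta/4$:

- $P(B)\le\Lambda/n$ if $B$ contains no labeled instance;
- $X_B\le2n(1-\theta)P'(B)+\Lambda$;
- $Y_B\ge n\theta A(B^c)/2-\Lambda$.

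Comparison with $B^*$ gives $Y_{\hat B}\le X_{\hat B}$. Therefore
$$\operatorname{err}(\hat B)\le5(1-\theta)P'(\hat B)+4\Lambda/n\le14\Lambda/n.\qquad∎$$

### A.4 Proof of Theorem 2

We turn a successful learner into a test that violates Conjecture 1 with $\eta=\min\{\zeta/16,1/100\}$. Throughout, $N$ is large and *negligible* means $N^{-\omega(1)}$. Set
$$Q=N^2\ \text{ in case (L)},\qquad Q=N\ \text{ in case (U)},\qquad q=Q^{-1/2-\eta}.$$
Thus $N^{-1.02}\le q\le N^{-1/2}$.

Fix disjoint vertex sets $V_1,V_2,V_3$ of size $M=\lfloor N/3\rfloor$. Let $e_{iv}=1$ if $i$ and $v$ are adjacent, and $e_{iv}=-1$ otherwise. For $y\in\{\pm1\}^{V_3}$ and $\mathbf v\in V_3^5$, write $y^{\mathbf v}=y_{v_1}\cdots y_{v_5}$. Some index occurs an odd number of times in $\mathbf v$, so $y^{\mathbf v}$ is a uniform sign when $y$ is uniform.

We first generate a labeled and an unlabeled stream of vectors. We call *scarce* the stream whose budget is restricted.

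**Lemma 2.** From the graph, one can generate in polynomial time two streams in $\{\pm1\}^{V_3}$. The scarce stream has length $\lfloor Q^{1-\eta}\rfloor$, and the other has any prescribed polynomial length. There are random distributions $P_0,U_0$ such that, given them and up to total variation $o(1)$, the labeled and unlabeled streams are independent i.i.d. samples from $P_0$ and $U_0$.

In the null case, $P_0=U_0$. In the planted case, with probability $1-o(1)$, we have $U_0=(1-\pi)P_0+\pi A_0$, where $\pi$ belongs to a known list of polynomially many values in $[q/2,2q]$. Moreover, there are sets $W'\subseteq W\subseteq V_3$ with $|W'|=\lceil\ln^2N\rceil$ such that:

- (a) Under $A_0$, we have $y_v=1$ for all $v\in W$.
- (b) Under $P_0$, except with negligible probability, $\big||W|^{-1}\sum_{v\in W}y_v\big|\le N^{-0.21}$, and $y_v=-1$ for some $v\in W'$.
- (c) $|\mathbb E_{P_0}y^{\mathbf v}|\le\sqrt q$ for all $\mathbf v\in W^5$.

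*Proof.* In the planted case, let $K_i$ be the number of clique vertices in $V_i$. With probability $1-o(1)$, each $K_i$ is $(1+o(1))K/3$. Let $W$ be the set of clique vertices in $V_3$, and let $W'$ consist of its first $\lceil\ln^2N\rceil$ elements. Since $|W|\ge N^{0.49}/4$, a vector that is uniform on $W$ violates the conditions in (b) with probability at most
$$2\exp(-N^{0.07}/8)+2^{-|W'|},\tag{3}$$
which is negligible.

*Case (U).* The labeled stream consists of fresh uniform vectors, and $P_0$ is uniform. The unlabeled stream consists of the rows $(e_{iv})_{v\in V_3}$ of the first $\lfloor N^{1-\eta}\rfloor$ vertices $i\in V_1$. In the null case these rows are independent and uniform.

In the planted case, condition on $W$. The rest of the clique is a uniform subset of the $N-M$ vertices outside $V_3$. Drawing $m$ balls with or without replacement from an urn of $m'$ balls in two colors gives color sequences within total variation $O(m/m')$ [Diaconis and Freedman, 1980]. So the clique memberships of our rows are within $o(1)$ of i.i.d. Bernoulli variables with mean
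$$\pi=(K-K_3)/(N-M)=(1+o(1))q.$$
Given the memberships, the rows are independent. A non-member has law $P_0$. A member has the law $A_0$ that equals one on $W$ and is uniform elsewhere. This gives (a). Property (b) is (3), and the expectations in (c) are zero.

*Case (L).* For $(i,j)\in V_1\times V_2$, define
$$y(i,j)=(e_{iv}e_{jv})_{v\in V_3}.$$
The unlabeled stream consists of $y(i,j)$ for independent uniform pairs.

For the labeled stream, give each adjacent pair multiplicity zero. Give each non-adjacent pair an independent $\mathrm{Poisson}(\ln2)$ multiplicity, conditioned to be positive. Shuffle the resulting multiset and output $y(i,j)$ for its first $\lfloor Q^{1-\eta}\rfloor$ elements, padding arbitrarily if it is too short.

Condition on the clique, if there is one, and on all adjacencies to $V_3$. This fixes the map $y(\cdot,\cdot)$. Call a pair *ordinary* unless both of its vertices belong to the clique. Ordinary pairs are adjacent independently with probability $1/2$, which is also the probability that a $\mathrm{Poisson}(\ln2)$ variable is zero. Their multiplicities are therefore i.i.d. $\mathrm{Poisson}(\ln2)$, while all other multiplicities are zero.

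It follows that, given its length, the shuffled list is an i.i.d. uniform sample of ordinary pairs. Its length is $\Omega(N^2)$ with probability $1-o(1)$. Let $U_0$, $P_0$ and $A_0$ be the laws of $y(i,j)$ for a uniform pair, a uniform ordinary pair and a uniform clique pair, respectively. In the null case every pair is ordinary, so $P_0=U_0$. In the planted case the mixture identity holds with
$$\pi=K_1K_2/M^2=(1+o(1))q,$$
and (a) is immediate.

It remains to verify (b) and (c) with probability $1-o(1)$ over the adjacencies to $V_3$. An ordinary pair has a vertex outside the clique, so $y(i,j)$ is uniform on $W$. By (3) and a union bound, all ordinary pairs satisfy the conditions in (b).

For (c), we have $\mathbb E_{U_0}y^{\mathbf v}=\alpha_1\alpha_2$, where $\alpha_r=M^{-1}\sum_{i\in V_r}e_{iv_1}\cdots e_{iv_5}$. Vertices outside the clique contribute independent uniform signs to this sum. Hoeffding's inequality and a union bound give $|\alpha_r|\le K/M+N^{-0.4}\le2N^{-0.4}$ for all $\mathbf v\in W^5$. Hence
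$$|\mathbb E_{P_0}y^{\mathbf v}|=\frac{|\alpha_1\alpha_2-\pi|}{1-\pi}=O(N^{-0.8})\le\sqrt q.$$

In both cases $\pi$ is determined by $(K_1,K_2,K_3)$, which gives the list. ∎

**Parameters.** Define $\epsilon$ and $\gamma=\epsilon^a$ by $\gamma^2\epsilon=q/\ln^3N$, and set
$$g=\lceil40\epsilon/q\rceil,\qquad R=\lceil\sqrt g\ln N\rceil+1.$$
Both $1/\epsilon$ and $1/\gamma$ are $N^{\Theta(1)}$, and $\epsilon/q\to\infty$. Consequently,
$$g\le41\epsilon/q\le1/q\le N^{1.02},\qquad\gamma^2g\le41/\ln^3N,\qquad\gamma R\to0.\tag{4}$$

**Bundling.** Divide each stream into bundles of $g$ vectors $y_1,\dots,y_g$. Put $s_{\mathbf v}=\sum_{i=1}^g y_i^{\mathbf v}$, and represent the bundle by the binary features
$$x_{\mathbf v,j}=\operatorname{sign}(s_{\mathbf v}-j+1/2),\qquad\mathbf v\in V_3^5,\quad j=-R+1,\dots,R.$$
The dimension is $d=2RM^5\le N^6\le q^{-12}\le(\gamma\epsilon)^{-24}$. The average of $x_{\mathbf v,j}$ over $j$ equals $\operatorname{clip}(s_{\mathbf v})/R$, where $\operatorname{clip}$ truncates to $[-R,R]$.

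Let $P_1$ and $U_1$ be the laws of $x$ for bundles drawn from $P_0$ and $U_0$. They coincide in the null case. In the planted case,
$$U_1=(1-\theta_1)P_1+\theta_1A_1,\qquad\theta_1=1-(1-\pi)^g,$$
where $A_1$ corresponds to bundles with at least one vector drawn from $A_0$. Since $20\epsilon\le g\pi\le82\epsilon$, we have $10\epsilon\le\theta_1=o(1)$.

**The margin.** Let $r_{\mathbf v}$ be the part of $s_{\mathbf v}$ contributed by the vectors drawn from $P_0$. Call a bundle *good* if all these vectors satisfy the conditions in (b), and $|r_{\mathbf v}|\le R-1$ for every $\mathbf v\in W^5$.

Fix which vectors are drawn from $A_0$. By (c) and (4), $|\mathbb Er_{\mathbf v}|\le g\sqrt q\le\sqrt g$. Hoeffding's inequality then gives
$$\Pr[|r_{\mathbf v}|>R-1]\le2\exp\big(-(\ln N-1)^2/2\big).$$
By a union bound, a bundle is good except with negligible probability, under both $P_1$ and $A_1$.

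For a good bundle, summing over its vectors drawn from $P_0$,
$$\Big|\frac1{|W|^5}\sum_{\mathbf v\in W^5}r_{\mathbf v}\Big|=\Big|\sum_i\Big(\frac1{|W|}\sum_{v\in W}y_{i,v}\Big)^5\Big|\le gN^{-1.05}\le\frac14.$$
Let $F(x)$ be the average of $x_{\mathbf v,j}$ over $\mathbf v\in W^5$ and all $j$. There are two cases for a good bundle.

- If it has no vector from $A_0$, then $\operatorname{clip}(s_{\mathbf v})=r_{\mathbf v}$ for $\mathbf v\in W^5$, so $F\le1/(4R)$.
- Otherwise, (a) gives $\operatorname{clip}(s_{\mathbf v})\ge r_{\mathbf v}+1$ for $\mathbf v\in W^5$, so $F\ge3/(4R)$.

The function $f^*=F/2-1/(4R)$ is a forest of stumps, because the absolute values of its coefficients sum to at most one. It separates the two kinds of good bundles with margin $1/(8R)$, which exceeds $\gamma$ by (4). It is also at least $\gamma$ at the all-ones point $x^\circ$.

**The test.** For each listed value of $\pi$, compute $\theta_1$ and $\omega=(1-\theta)/(1-\theta_1)\in[1/2,1]$. Run the learner, stopping it at its time and sample budgets. Answer labeled requests with labeled bundles. Answer each unlabeled request with an unlabeled bundle with probability $\omega$, and with $x^\circ$ otherwise.

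All runs reuse the same streams. We reserve $n'=\lceil\epsilon^{-1}\ln^2N\rceil$ bundles of each stream for validation. The test declares "planted" if some run returns a region that contains at most a $4\epsilon$ fraction of the reserved labeled bundles and at least a $6\epsilon$ fraction of the reserved unlabeled bundles.

The test runs in polynomial time. We check that the scarce stream is long enough. Since $(\gamma\epsilon)^2\le q\le Q^{-1/2}$,
$$g(\gamma\epsilon)^{-2+\zeta}\le\frac{41\ln^3N}{q^2}(\gamma\epsilon)^\zeta\le41\,Q^{1+2\eta-\zeta/4}\ln^3N=o(Q^{1-\eta}).$$
Also $gn'=O(q^{-1}\ln^2N)=o(Q^{1-\eta})$.

In the null case, each returned region has the same mass under $P_1$ and $U_1$. This mass is either at least $5\epsilon$ or at most $5\epsilon$. In either case the multiplicative Chernoff bound shows that the region passes validation with probability $e^{-\Omega(\epsilon n')}$, which is negligible. A union bound over the runs gives error probability $o(1)$.

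In the planted case, consider the run with the correct $\pi$. Its labeled instances have law $P_1$, and its unlabeled instances have law
$$(1-\theta)P_1+\omega\theta_1A_1+(1-\omega)\delta_{x^\circ}.$$
The last two terms have total mass $\theta$. Conditioning $P_1$ and $A_1$ on good bundles gives a problem with $\rho=0$, proportion $\theta$ and margin $\gamma$. This conditioning changes the law of polynomially many samples negligibly. Hence, with probability at least $2/3-o(1)$, the returned region satisfies
$$(1-\theta)P_1(B)+\omega\theta_1A_1(B^c)\le\epsilon+o(\epsilon).$$
This implies $P_1(B)\le3\epsilon$ and $U_1(B)\ge\theta_1-3\epsilon\ge7\epsilon$. Such a region passes validation except with negligible probability.

The two error probabilities sum to at most $1/3+o(1)$, which contradicts Conjecture 1.

**A single leaf.** Use the same test with $g=1$, $x=y$ and $\epsilon=q/40$. Then $\theta_1=\pi\ge10\epsilon$ and $d\le N\le\epsilon^{-2}$. The leaf $\{y:y_v=1\text{ for all }v\in W'\}$ has depth at most $5\ln^2(1/\epsilon)$ and contains $x^\circ$. By (a) and (b), it has $A_0$-mass one and negligible $P_0$-mass. Conditioning $P_0$ on its complement replaces the conditioning on good bundles. Finally,
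$$\epsilon^{-2+\zeta}=O(Q^{1+2\eta-\zeta/2})=o(Q^{1-\eta}),$$
so the scarce stream is long enough. The analysis of the test is unchanged. ∎

### A.5 Proof of Theorem 3

We begin with two lemmas. Let $Z$ be a standard Gaussian variable with density $\varphi$.

**Lemma 3.** Fix $\sigma\in(0,1)$ and $L\ge1$. For all large $t$, the following holds with $\ell=\lceil t^{4/5}\rceil$ and $z_j=-L+2Lj/\ell$. If a nonzero polynomial $r$ of degree at most $t$ is nonnegative at $z_0,\dots,z_\ell$ and outside $[-L,L]$, then
$$\mathbb Er(Z)>\frac1{1+\sigma}\,\mathbb E\big[r(Z)\,\mathbb I[|Z|>L]\big].$$

*Proof.* Let $c=\max\{0,-\min r\}$ and $\tilde r=r+c$. The polynomial $\tilde r$ is nonzero and nonnegative on $\mathbb R$. Hence $\mathbb E\tilde r(Z)>0$, and $\tilde r$ is a sum of two squares of polynomials.

Expansion in Hermite polynomials gives $\mathbb Eu'(Z)^2\le t\,\mathbb Eu(Z)^2$ for every polynomial $u$ of degree at most $t$. Applying the Leibniz rule and the Cauchy–Schwarz inequality to each square, we obtain
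$$\mathbb E|\tilde r^{(j)}(Z)|\le(2\sqrt t)^j\,\mathbb E\tilde r(Z).$$
Since $\varphi\ge\varphi(L)$ on $[-L,L]$, it follows that
$$\sup_{[-L,L]}|\tilde r''|\le\frac1{2L}\int_{-L}^L|\tilde r''|+\int_{-L}^L|\tilde r'''|\le\frac{12\,t^{3/2}}{\varphi(L)}\,\mathbb E\tilde r(Z).$$

If $c>0$, then $\tilde r$ and $\tilde r'$ both vanish at a minimizer of $r$ in $(-L,L)$. Some grid point lies within distance $L/\ell$ of this minimizer, and $\tilde r\ge c$ there. By Taylor's theorem,
$$c\le\frac{6L^2t^{3/2}}{\varphi(L)\,\ell^2}\,\mathbb E\tilde r(Z)=O(t^{-1/10})\,\mathbb E\tilde r(Z).$$
This bound is trivial if $c=0$. For large $t$, we therefore have $\mathbb Er(Z)=\mathbb E\tilde r(Z)-c>\mathbb E\tilde r(Z)/(1+\sigma)$. The claim follows from $\tilde r(z)\ge r(z)\,\mathbb I[|z|>L]$. ∎

**Lemma 4.** Fix $\sigma\in(0,1)$. For all large $t$, there are an integer $k$, a set $\Gamma\subseteq\{\pm1\}^k$ and a distribution $\mu$ on $\{\pm1\}^k$ such that:

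- (a) The uniform measure of $\Gamma$ is at least $1-\sigma$.
- (b) $\mu(\Gamma)=0$, and $\mu(u)\ge2^{-k}/(1+\sigma)$ for every $u\notin\Gamma$.
- (c) $\mathbb E_\mu\prod_{i\in I}u_i=0$ whenever $1\le|I|\le t$.
- (d) Some polynomial of degree at most $2\lceil t^{4/5}\rceil$ is positive on $\Gamma$ and negative elsewhere on the cube.

*Proof.* Choose $L\ge1$ with $\Pr[|Z|>L]<\sigma$, and take $t,\ell,z_j$ as in Lemma 3. We keep these fixed and let $k$ grow.

Let $s(u)=k^{-1/2}\sum_iu_i$, and let $z_{j,k}$ be a value of $s$ nearest to $z_j$. Define
$$\Psi(z)=(z-z_{0,k})(z_{\ell,k}-z)\prod_{j=1}^{\ell-1}(z-z_{j,k})^2,\qquad\Gamma=\{u:\Psi(s(u))>0\}.$$
Thus $\Gamma$ is a central slab with $\ell-1$ levels removed. Subtracting a small positive constant from $\Psi(s(u))$ gives (d).

Under the uniform measure, $s$ converges to $Z$ in distribution and in all moments, and the mass of each level tends to zero. So (a) holds for large $k$. Moreover, for every fixed polynomial $r$,
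$$\mathcal L_k(r):=\mathbb Er(s)-\frac{\mathbb E[r(s)\,\mathbb I[u\notin\Gamma]]}{1+\sigma}\ \longrightarrow\ \mathbb Er(Z)-\frac{\mathbb E[r(Z)\,\mathbb I[|Z|>L]]}{1+\sigma}.\tag{5}$$

We claim that, for all large $k$, there is a nonnegative measure $\nu$ on the finite set $s(\Gamma^c)$ such that $\int r\,d\nu=\mathcal L_k(r)$ for every $r$ of degree at most $t$.

Suppose otherwise. For infinitely many $k$, Farkas' lemma gives a polynomial $r_k$ of degree at most $t$ that is nonnegative on $s(\Gamma^c)$ and has $\mathcal L_k(r_k)<0$. Normalize its coefficient vector to unit length, and pass to a subsequence converging to some $r\ne0$. Every $z_j$, and every point outside $[-L,L]$, is a limit of points of $s(\Gamma^c)$. Hence $r$ satisfies the hypotheses of Lemma 3. The convergence in (5) is uniform over bounded coefficient vectors, so its right side is at most zero for $r$. This contradicts Lemma 3 and proves the claim.

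Define $\mu$ by giving mass $2^{-k}/(1+\sigma)$ to every point outside $\Gamma$, and then spreading the mass of $\nu$ uniformly over the corresponding levels of $s$. This gives (b). By the definition of $\mathcal L_k$, the measure $\mu$ has total mass one and gives $s$ the same first $t$ moments as the uniform measure.

On the cube, $\sum_{|I|=j}\prod_{i\in I}u_i$ is a polynomial of degree at most $j$ in $s$. Its mean under $\mu$ is therefore zero for $1\le j\le t$. Since $\mu$ is invariant under permutations of coordinates, (c) follows. ∎

**Proof of part 1.** In Algorithm 1, replace each gain by an SQ estimate of its expectation, truncated to $[-5,5]$. Replace each selection score in the same way. The estimates have error $O(\tau)$, and there are $O(pT^2)$ queries. The proof of Theorem 1, without its concentration steps, gives error at most
$$\Phi(\theta,\rho)+O\big((\sqrt{\ln p/T}+\tau)/\gamma\big).$$
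Polynomial values of $T$ and $1/\tau$ therefore suffice.

**Proof of part 2.** Write $\Phi=\Phi(\theta,\rho)$. Choose $\lambda\in(\epsilon,\Phi)$ and $\sigma>0$ such that $\lambda(1+\sigma)\le\Phi$ and $\lambda(1-2\sigma)>\epsilon$. Take $t$ so large that Lemma 4 applies and $t\ge3CD$, where $D=2\lceil t^{4/5}\rceil$. Fix the resulting $k,\Gamma,\mu$, and let $\xi\le\sigma$ be the uniform measure of $\Gamma^c$.

*The problems.* Let $m\to\infty$. Map $u\in\{\pm1\}^m$ to the feature vector consisting of $x_0=-1$ and all multilinear monomials of $u$ of degrees $1,\dots,D$. The dimension is $d\le(m+1)^D$. We identify $u$ with its image, and let $x^\circ$ be the all-ones feature vector.

For a $k$-subset $S\subseteq[m]$, let $P_S$ have law $\mu$ on the coordinates in $S$ and be independently uniform elsewhere. Let $V$ be the uniform distribution on $\{\pm1\}^m$. Let $V_S^+$ and $V_S^-$ be its restrictions to $\{u_S\in\Gamma\}$ and $\{u_S\notin\Gamma\}$, which have masses $1-\xi$ and $\xi$. Define
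$$P=P_S,\qquad(1-\theta)P'=\alpha P_S+\lambda V_S^-,\qquad\theta A=\lambda V_S^++\beta\delta_{x^\circ},$$
where $\alpha=1-\theta-\lambda\xi$ and $\beta=\theta-\lambda(1-\xi)$. Since $\lambda\le\min\{\theta,1-\theta\}$, we have $\beta\ge0$ and $\alpha\ge\lambda(1-\sigma)$. The unlabeled distribution is
$$U=\alpha P_S+\lambda V+\beta\delta_{x^\circ}.\tag{6}$$

Lemma 4(b) gives $V_S^-\le(1+\sigma)P_S$. Since $\lambda(1+\sigma)\le(1-\theta)\rho$, we get $(1-\rho)P\le P'\le(1+\rho)P$. Thus Assumption 1 holds.

Expand the polynomial of Lemma 4(d) in multilinear monomials of $u_S$, and divide it by the sum of the absolute values of its coefficients. This gives a forest $f_0$ of stumps that separates $\{u_S\in\Gamma\}$ from its complement with a margin $\gamma_0>0$ independent of $m$ and $S$. The forest $(f_0+1+x_0)/3$ equals $f_0/3$ on the embedded cube and is at least $1/3$ at $x^\circ$. Thus Assumption 2 holds with the constant $\gamma=\gamma_0/3$.

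*A single query.* Let $\chi:\{\pm1\}^m\to[-1,1]$ have Fourier coefficients $\hat\chi(I)$. By Lemma 4(c) and the Cauchy–Schwarz inequality,
$$(\mathbb E_{P_S}\chi-\mathbb E_V\chi)^2\le\Big(\sum_{I\subseteq S,\,|I|>t}|\hat\chi(I)|\Big)^2\le2^k\sum_{I\subseteq S,\,|I|>t}\hat\chi(I)^2.$$
A uniformly random $S$ contains $I$ with probability at most $(k/m)^{|I|}$. Parseval's identity and Markov's inequality give
$$\Pr_S\big[|\mathbb E_{P_S}\chi-\mathbb E_V\chi|>\tau\big]\le2^k(k/m)^{t+1}\tau^{-2}.\tag{7}$$

*The learner.* Let $\tau=d^{-C}$. Define the *reference answer* to a query by replacing $P_S$ with $V$, both in $P$ and in (6). The oracle returns the reference answer whenever it is valid, and the true value otherwise.

Fix the randomness of the learner. The reference answers determine at most $d^C$ queries and an output region $B$, none of which depends on $S$. Apply (7) to these queries and to the indicator of $B$. Except for a fraction
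$$(d^C+1)\,d^{2C}\,2^k(k/m)^{t+1}=O(1/m)$$
of the sets $S$, all reference answers are valid and $P_S(B)\ge V(B)-\tau$. For every such $S$ the learner outputs $B$, and for large $m$,
$$\begin{aligned}\operatorname{err}(B)&\ge\alpha P_S(B)+\lambda V_S^+(B^c)\\&\ge\lambda(1-\sigma)V(B)-\tau+\lambda\big(1-V(B)-\sigma\big)\\&\ge\lambda(1-2\sigma)-\tau>\epsilon.\end{aligned}$$
Averaging over the randomness of the learner gives one set $S$ on which it fails with probability $1-O(1/m)$. ∎
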